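\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}

\title{Equilibrium problems without monotonicity on Hadamard manifolds:\\ a rank dichotomy at large scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask on which Hadamard manifolds equilibrium problems can be solved efficiently without any monotonicity. The bifunction is convex in its second variable and satisfies a four-point Lipschitz condition with constant $L$ on a convex set of radius $R$. If the curvature is at most $-\kappa<0$, we show that the explicit extragradient algorithm of Fan, Tan and Li, with stepsize $1/(2L)$, reaches any accuracy $\varepsilon$ above a constant multiple of $L/\sqrt\kappa$ within $\lceil 8LR/\varepsilon\rceil$ iterations, in every dimension. We then treat all symmetric Hadamard manifolds $\R^k\times\N$ with $\N$ of noncompact type, for small relative accuracy $\eta=\varepsilon/(LR)$ and $R$ above a constant multiple of $\eta^{-1}\log(2/\eta)$. If $\N$ has rank one, the optimal deterministic number of queries is $\Theta(\eta^{-(k+1)})$, independently of $R$ and of $\dim\N$. If $\N$ has higher rank, it is $e^{\Theta(R)}$, even when $\eta$ is fixed and randomization is allowed.
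\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a Hadamard manifold $\M$. Let $f:C\times C\to\R$ vanish on the diagonal and be convex in its second variable. The equilibrium problem asks for $x^*\in C$ such that
\begin{equation}\label{EP}
f(x^*,y)\ge 0,\quad\forall y\in C.\tag{EP}
\end{equation}
It goes back to Ky Fan \cite{Fan} and to Blum and Oettli \cite{BO}, and it was carried over to Hadamard manifolds by Colao et al.\ \cite{Col}. Existence of a solution needs only compactness and continuity. Convergence theorems for algorithms, in contrast, usually rest on some form of monotonicity.

In 2020, Fan, Tan and Li \cite{FTL} extended an algorithm of Hieu, Quy and Vy \cite{HQV} to Hadamard manifolds. From $x_0\in C$, $\lambda_0>0$ and $\mu\in(0,1)$, it generates
\[
\left\{\begin{array}{l}
y_n=\arg\min_{y\in C}\big\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\big\},\\[3pt]
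x_{n+1}=\arg\min_{y\in C}\big\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\big\},
\end{array}\right.
\]
and
\begin{equation}\label{step}
\lambda_{n+1}=\min\left\{\lambda_n,\frac{\mu\,(d^2(x_n,y_n)+d^2(x_{n+1},y_n))}{2[f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1})]_+}\right\},
\end{equation}
where a fraction with denominator zero is read as $+\infty$. They proved convergence for pseudomonotone bifunctions of Lipschitz type, and an $R$-linear rate in the strongly pseudomonotone case. Their estimates are the same on every Hadamard manifold, and they ended by proposing to use the geometry of $\M$ to obtain better algorithms. Later quantitative work \cite{Hu,RMP,DP} also assumes monotonicity or pseudomonotonicity. For convex minimization, negative curvature is known to be an obstacle \cite{HM,CB,Cri}.

On the other hand, without monotonicity \eqref{EP} contains the problem of finding a Brouwer fixed point. In $\R^n$ with $n\ge2$ fixed, that problem takes $\Theta(\eta^{-(n-1)})$ deterministic queries at relative accuracy $\eta$, by the work of Hirsch, Papadimitriou and Vavasis \cite{HPV} and of Chen and Deng \cite{CD}. At a small constant accuracy it takes exponentially many queries in $n$; see \cite{Rub,BR}. Curvature seems to make matters worse, since a net of a hyperbolic ball of radius $R$ has exponentially many points in $R$.

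The aim of this paper is to show that geometry can replace monotonicity, and to determine for which symmetric manifolds it does. We assume that $f$ has Lipschitz constant $L$ in the sense of (C2) below and that $C$ lies in a ball of radius $R$. We look for an $\varepsilon$-solution, that is, a point $x\in C$ with $f(x,y)\ge-\varepsilon d(x,y)$ for all $y\in C$.

First, on a Gromov $\delta$-hyperbolic Hadamard manifold, the algorithm above with $\lambda_0=1/(2L)$ and $\mu=1/2$ finds an $\varepsilon$-solution within $\lceil8LR/\varepsilon\rceil$ iterations whenever $\varepsilon\ge80L\delta$ (Theorem \ref{t1}). In real hyperbolic space, no dimension-free bound holds for any algorithm once $\varepsilon/(L\delta)$ is below a small constant (Example \ref{e3}).

Second, let $\M=\R^k\times\N$, where $\N$ is a symmetric space of noncompact type. Every nonflat symmetric Hadamard manifold has this form. Let $Q$ be the least number of functions $f(x,\cdot)$ that a deterministic algorithm must query, in the worst case, to find an $\eta LR$-solution on a ball of radius $R$. For small $\eta$ and for $R$ above a constant multiple of $\eta^{-1}\log(2/\eta)$, we prove (Theorem \ref{t5})
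\[
Q=\begin{cases}\Theta(\eta^{-(k+1)})&\text{if }\operatorname{rank}\N=1,\\ e^{\Theta(R)}&\text{if }\operatorname{rank}\N\ge2.\end{cases}
\]
For instance, the cost stays bounded as $R\to\infty$ on the manifold of positive definite $2\times2$ matrices, and it grows exponentially for $3\times3$ matrices. To our knowledge, neither case was known.

Several ingredients are classical. Theorem \ref{t1} uses the local-to-global principle for broken geodesics \cite{BH}, and is related to the fixed point property of bounded complete $\R$-trees \cite{Kirk}. Our algorithm for $k\ge1$ uses the door-to-door proof of Sperner's lemma and its homotopy version \cite{Coh,Eav}. The hard instances adapt the tubes of \cite{HPV,Rub} to curved spaces, and the idea of hiding information among exponentially many directions comes from \cite{HM,CB}. A similar dividing line among Lie groups was found for Poincar\'e profiles by Hume, Mackay and Tessera \cite{HMT}.

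The paper is arranged as follows. Section 2 fixes the model and collects the geometric tools. Section 3 analyzes two algorithms. Section 4 proves the lower bounds and the dichotomy. Section 5 gives examples, and Section 6 lists the questions that remain.

\section{Preliminaries}

Throughout, $\M$ is a finite-dimensional Hadamard manifold with a base point $o$. We write $|x|=d(o,x)$, $B_R=\{x:|x|\le R\}$, and $[x,y]$ for the geodesic segment. The distance between two geodesics is a convex function of the parameter, metric projections onto closed convex sets are nonexpansive, and
\begin{align}
2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle&\ge d^2(x,y)+d^2(y,z)-d^2(x,z),\label{cos}\\
d^2(x,z)-d^2(x,y)-d^2(x',z)+d^2(x',y)&\le2\,d(x,x')\,d(y,z).\label{quad}
\end{align}
See \cite{Bac,BH}. If the curvature is at most $-\kappa<0$ and two unit speed rays $\xi,\xi'$ leave the same point at angle $\varphi\in[0,\pi]$, then
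\begin{equation}\label{sinh}
\sinh\big(\tfrac12\sqrt\kappa\,d(\xi(t),\xi'(t))\big)\ge\sinh(\sqrt\kappa\,t)\sin\tfrac\varphi2\ge\tfrac{\varphi}{\pi}\sinh(\sqrt\kappa\,t).
\end{equation}

\begin{definition}
The Gromov product is $(x|y)_w=\frac12\big(d(w,x)+d(w,y)-d(x,y)\big)$. The manifold is \emph{$\delta$-hyperbolic} if $(x|z)_w\ge\min\{(x|y)_w,(y|z)_w\}-\delta$ for all $x,y,z,w$.
\end{definition}

Curvature at most $-\kappa<0$ implies $\delta$-hyperbolicity with $\delta$ an absolute constant times $1/\sqrt\kappa$ \cite[Chapter III.H.1]{BH}. By repeated bisection, every chain $y_0,\dots,y_m$ in a $\delta$-hyperbolic manifold satisfies
\begin{equation}\label{chain}
(y_0|y_m)_w\ge\min_i\,(y_{i-1}|y_i)_w-\delta\lceil\log_2m\rceil.
\end{equation}

Let $C\subset B_R$ be closed and convex with $o\in C$. We make the following hypotheses on $f$, with $L>0$.
\begin{enumerate}
\item[(C1)] For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.
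\item[(C2)] $f(x,z)-f(x,y)-f(x',z)+f(x',y)\le L\,d(x,x')\,d(y,z)$ for all $x,x',y,z\in C$.
\end{enumerate}
Condition (C2) is the Lipschitz condition of Antipin \cite{Ant}. Taking $x'=y$ shows that it implies the Lipschitz-type condition of \cite{Mas,FTL} with both constants equal to $L/2$.

\begin{definition}
A point $x\in C$ is an \emph{$\varepsilon$-solution} if $f(x,y)\ge-\varepsilon d(x,y)$ for all $y\in C$. A \emph{query} at $x$ returns the whole function $f(x,\cdot)$. We denote by $Q(\M,R,\eta)$ the least $q$ such that some deterministic algorithm, knowing $\M$, $R$, $L$ and $\eta$, outputs an $\eta LR$-solution after at most $q$ queries for every $f$ satisfying (C1)--(C2) on $C=B_R$.
\end{definition}

By scaling $f$, this number does not depend on $L$. Our algorithms use each query only to compute one point of the form
\[
P_\lambda(u,x)=\arg\min_{y\in C}\Big\{f(u,y)+\frac1{2\lambda}d^2(x,y)\Big\}.
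\]
The point $y=P_\lambda(u,x)$ exists, is unique, and satisfies the optimality condition (see \cite{FO})
\begin{equation}\label{opt}
\lambda\big(f(u,z)-f(u,y)\big)\ge\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle,\quad\forall z\in C.
\end{equation}

\begin{lemma}\label{l1}
Assume {\rm(C1)--(C2)}, and let $y=P_\lambda(u,x)$ and $y'=P_\lambda(u',x')$. Then
\begin{enumerate}
\item[\rm(i)] $d(y,y')\le d(x,x')+\lambda L\,d(u,u')$;
\item[\rm(ii)] $y$ is an $\varepsilon$-solution with $\varepsilon=d(x,y)/\lambda+L\,d(u,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add \eqref{opt} for $y$ with $z=y'$ to \eqref{opt} for $y'$ with $z=y$. By (C2), the left side is at most $\lambda L\,d(u,u')d(y,y')$. By \eqref{cos} and \eqref{quad}, the right side is at least $d^2(y,y')-d(x,x')d(y,y')$. This gives (i). For (ii), combine \eqref{opt} with the inequality $f(y,z)\ge f(u,z)-f(u,y)-L\,d(u,y)d(y,z)$, which follows from (C2).
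\end{proof}

The next lemma links \eqref{EP} with approximate fixed points in both directions.

\begin{lemma}\label{l2}
{\rm(i)} Assume {\rm(C1)--(C2)}, let $\Pi$ be the projection onto $C$, and put $Tx=P_{1/L}(\Pi x,\Pi x)$. Then $T:\M\to C$ is $2$-Lipschitz, and $Tx$ is a $2L\,d(x,Tx)$-solution.

{\rm(ii)} Let $T:C\to C$ be $\Lambda$-Lipschitz. Then
\[
f(x,y)=\frac L{2\Lambda}\big(d^2(y,Tx)-d^2(x,Tx)\big)
\]
satisfies {\rm(C1)--(C2)}, and each $\varepsilon$-solution $x$ has $d(x,Tx)\le\Lambda\varepsilon/L$.
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{l1} and $d(\Pi x,Tx)\le d(x,Tx)$. In (ii), (C2) follows from \eqref{quad}. For the last claim, let $y\to x$ along $[x,Tx]$.
\end{proof}

Finally, we recall a standard fact about a symmetric space $\N$ of noncompact type \cite{Hel}. Identify a maximal flat $F$ through $o$ with a Euclidean space with origin $o$. Its dimension is the rank of $\N$, and the restricted roots span its dual space. If the rank is one, the curvature of $\N$ is bounded above by a negative constant.

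\begin{lemma}\label{l3}
For each restricted root $\alpha$, the flat $F$ lies in a totally geodesic submanifold isometric to $\ker\alpha\times\mathbb H_\alpha$, where $\mathbb H_\alpha$ is a plane of constant negative curvature. Each rotation of $\mathbb H_\alpha$ about $o$, acting trivially on $\ker\alpha$, extends to an isometry of $\N$.
\end{lemma}

Indeed, if $X\ne0$ is a root vector for $\alpha$ and $\vartheta$ is the Cartan involution, then $X$ and $\vartheta X$ generate a copy of $\mathfrak{sl}_2(\R)$ \cite[Proposition 6.52]{Kna}. This copy commutes with $\ker\alpha$, and the isometries in question are $\exp t(X+\vartheta X)$. We call them \emph{rotations with axis $\ker\alpha$}.

\section{The algorithms for the nonmonotone equilibrium problem}

We begin with the algorithm of \cite{FTL}. The only change is a bound on the first stepsize.

\begin{algo}[The explicit extragradient algorithm]\label{a1}\leavevmode\\
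\textbf{Initialization:} Take $x_0=o$, $0<\lambda_0\le1/(2L)$ and $\mu\in(0,1)$.\\
\textbf{Iterative Steps:} Compute $y_n=P_{\lambda_n}(x_n,x_n)$ and $x_{n+1}=P_{\lambda_n}(y_n,x_n)$, and update the stepsize by \eqref{step}.
\end{algo}

\begin{remark}
By (C2), the fraction in \eqref{step} is at least $\mu/L$. So $\{\lambda_n\}$ is nonincreasing and bounded below by $\lambda:=\min\{\lambda_0,\mu/L\}$.
\end{remark}

\begin{theorem}\label{t1}
Let $\M$ be a $\delta$-hyperbolic Hadamard manifold, let $f$ satisfy {\rm(C1)--(C2)}, and let $\varepsilon>0$ satisfy $\varepsilon\ge40\delta/\lambda$. Then one of the points $x_1,\dots,x_m$ of Algorithm \ref{a1}, where $m=\lceil4R/(\lambda\varepsilon)\rceil$, is an $\varepsilon$-solution.
\end{theorem}

\begin{proof}
Put $s_n=d(x_n,x_{n+1})$. Lemma \ref{l1}(i) gives $d(y_n,x_{n+1})\le\frac12d(x_n,y_n)$, so
\begin{equation}\label{sn}
d(x_n,y_n)\le2s_n,\qquad d(y_n,x_{n+1})\le s_n.
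\end{equation}
By Lemma \ref{l1}(ii), $x_{n+1}$ is a $(2s_n/\lambda)$-solution. If the theorem fails, then $s_n>\lambda\varepsilon/2\ge20\delta$ for all $n<m$.

Let $1\le n<m$. By \eqref{opt}, $f(y_n,x_{n+1})-f(y_n,x_n)\le-s_n^2/\lambda_n$. By \eqref{sn}, $d(y_{n-1},y_n)\le s_{n-1}+2s_n$. Using \eqref{opt} for the previous step and then (C2), we obtain
\begin{align*}
\langle\exp_{x_n}^{-1}x_{n-1},\exp_{x_n}^{-1}x_{n+1}\rangle
&\le\lambda_{n-1}\big(f(y_{n-1},x_{n+1})-f(y_{n-1},x_n)\big)\\
&\le\lambda_{n-1}\big(-s_n^2/\lambda_n+L(s_{n-1}+2s_n)s_n\big)\le\tfrac12s_{n-1}s_n.
\end{align*}
Thus the angle of the polygon $x_0,x_1,\dots$ at $x_n$ is at least $\pi/3$.

Put $t=(x_{n-1}|x_{n+1})_{x_n}$, and take $p\in[x_n,x_{n-1}]$ and $p'\in[x_n,x_{n+1}]$ at distance $t$ from $x_n$. By \eqref{cos}, $d(p,p')\ge t$. Applying \eqref{chain} to $p,x_{n-1},x_{n+1},p'$ gives $(p|p')_{x_n}\ge t-2\delta$, that is, $d(p,p')\le4\delta$. Hence
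\begin{equation}\label{loc}
(x_{n-1}|x_{n+1})_{x_n}\le4\delta.
\end{equation}

We claim that $(x_0|x_{n+1})_{x_n}\le5\delta$ for all $n<m$. This is clear for $n=0$. If it holds for $n-1$, then
\[
(x_{n-1}|x_0)_{x_n}=s_{n-1}-(x_0|x_n)_{x_{n-1}}>5\delta,
\]
and hyperbolicity together with \eqref{loc} gives it for $n$. Consequently
\[
|x_{n+1}|\ge|x_n|+s_n-10\delta>|x_n|+\lambda\varepsilon/4.
\]
So $|x_m|>R$, a contradiction.
\end{proof}

Algorithm \ref{a1} can circle forever in a flat plane (Example \ref{e2}). For $\M=\R^k\times\N$, with $k\ge1$ and $\N$ $\delta$-hyperbolic, we therefore search the flat factor exhaustively and let a parity count choose the direction in $\N$.

Write the base point as $(0,o)$. In $\N$, abbreviate $(y|y')_o$ to $(y|y')$. Let $T=(U,V)$ be the map of Lemma \ref{l2}(i). Fix $\eta\in(0,1]$ and put
\[
a=\frac{\eta R}{18k+40}.
\]
Let $\Delta\subset\R^k$ be a regular simplex with center $0$ and inradius $R$, and let $b_0,\dots,b_k$ be its barycentric coordinates. Fix a triangulation of $\Delta$ with mesh at most $a$ and $\nu=O_k(\eta^{-k})$ vertices.

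To \emph{scan} a point $v\in\N$ means to evaluate $T(u,v)$ at every vertex $u$. We then label $(u,v)$ by the least $i$ such that $b_i(u)>0$ and $b_i(U(u,v))\le b_i(u)$. Such an $i$ exists because $U(u,v)\in\Delta$. A $k$-simplex is \emph{complete} if it carries all the labels $0,\dots,k$. By Sperner's lemma, every scan has an odd number of complete simplices. For a complete simplex $\sigma$, let $V_\sigma$ be the value of $V$ at its vertex with label $0$.

The algorithm scans points $v_0,v_1,\dots$. Let $G_j$ be the graph on the complete simplices of the scan of $v_j$ in which $\sigma$ and $\sigma'$ are adjacent when
\[
(V_\sigma|V_{\sigma'})\ge(j+2)a.
\]
Two consecutive scans label the vertices of the standard triangulation of the prism $\Delta\times[0,1]$, where $(u,0)$ and $(u,1)$ stand for $(u,v_j)$ and $(u,v_{j+1})$. Each $(k+1)$-simplex has zero or two complete facets, and no complete facet lies in $\partial\Delta\times[0,1]$. Walking from one complete facet to the next therefore pairs off the vertices of $G_j\sqcup G_{j+1}$. We call the two ends of a walk \emph{partners}.

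\begin{algo}[A simplicial algorithm on $\R^k\times\N$]\label{a2}\leavevmode\\
\textbf{Initialization:} Scan $v_0=o$, and choose a connected component $W_0$ of $G_0$ of odd size.\\
\textbf{Iterative Steps:} Choose $\sigma_j\in W_j$. Scan the point $v_{j+1}\in[o,V_{\sigma_j}]$ with $|v_{j+1}|=(j+1)a$. Choose a component $W_{j+1}$ of $G_{j+1}$ of odd size that contains the partner of an element of $W_j$.\\
\textbf{Stopping Criterion:} As soon as an evaluated point $x$ has $d(x,Tx)\le(9k+20)a$, output $Tx$.
\end{algo}

\begin{theorem}\label{t2}
For each $k\ge1$ there is a constant $K$ with the following property. Let $\N$ be a $\delta$-hyperbolic Hadamard manifold, let $f$ satisfy {\rm(C1)--(C2)} on $C\subset B_R\subset\R^k\times\N$, and let $\eta\in(0,1]$ satisfy $\eta R\ge K\delta\log(2/\eta)$. Then Algorithm \ref{a2} is well defined, and it outputs an $\eta LR$-solution after at most $K\eta^{-(k+1)}$ queries.
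\end{theorem}

\begin{proof}
The output is an $\eta LR$-solution by Lemma \ref{l2}(i). Choose $K$ so large that the hypothesis gives $\delta\lceil\log_2(2\nu+2)\rceil\le a/2$. The chains used at stage $j$ consist of $v_j$, $v_{j+1}$ and values of $V$ from their two scans. After deleting loops, \eqref{chain} shows that each such chain satisfies
\begin{equation}\label{ch2}
(y_0|y_m)\ge\min_i\,(y_{i-1}|y_i)-a/2.
\end{equation}
We prove by induction that, as long as the algorithm has not stopped, $W_j$ exists and
\begin{equation}\label{inv}
(V_\sigma|v_j)\ge(j-\tfrac12)a,\quad\forall\sigma\in W_j.
\end{equation}
This holds for $j=0$. Assume it for $j$.

\emph{Step 1: two estimates.} Consider a complete simplex whose vertices, as points of $\M$, are within $4a$ of each other. Let $e_i$ be the unit vector along $\nabla b_i$. We have $\langle e_i,U-u\rangle\le0$ at the vertex with label $i$, and $U-u$ varies by at most $9a$ over the vertices. So at each vertex $\langle e_i,U-u\rangle\le9a$ for all $i$. Thus $U-u$ lies in a regular simplex with center $0$ and inradius $9a$, and $\|U-u\|\le9ka$. Since the algorithm has not stopped,
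\begin{equation}\label{far}
d(V(u,v),v)>20a\quad\text{at every vertex $(u,v)$ of such a simplex.}
\end{equation}
Next, the identity $|y|=d(y,v_j)-ja+2(y|v_j)$ shows that
\begin{equation}\label{deep}
d(y,v_j)\ge17a\ \text{ and }\ (y|v_j)\ge(j-\tfrac32)a\quad\Longrightarrow\quad|y|\ge(j+14)a.
\end{equation}
In particular, $R\ge|V_{\sigma_j}|\ge(j+14)a$, so $v_{j+1}$ is defined. The chain $v_j,V_{\sigma_j},v_{j+1}$ gives $(v_j|v_{j+1})\ge(j-1)a$, that is, $d(v_j,v_{j+1})\le3a$. Suppose that the scan of $v_{j+1}$ does not stop the algorithm. All simplices of the prism have diameter at most $4a$. So \eqref{far} applies, and $d(V_\sigma,v_j)\ge17a$ for every complete simplex $\sigma$ of the prism.

\emph{Step 2: partners point in the same direction.} Let $\sigma,\sigma'$ be partners. We claim that
\begin{equation}\label{pair}
(V_\sigma|v_j)\ge(j-1)a\quad\Longrightarrow\quad(V_\sigma|V_{\sigma'})\ge(j+5)a.
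\end{equation}
Let $y_0=V_\sigma,\dots,y_m=V_{\sigma'}$ be the values attached to the complete facets of the walk, so that $d(y_{i-1},y_i)\le8a$. By \eqref{deep}, $|y_0|\ge(j+14)a$. Suppose that $|y_l|\ge(j+14)a$ for all $l<i$. Then
\[
(y_{l-1}|y_l)\ge|y_{l-1}|-8a\ge(j+6)a\quad(1\le l\le i).
\]
The chain $v_j,y_0,\dots,y_i$ gives $(y_i|v_j)\ge(j-\frac32)a$, and \eqref{deep} gives $|y_i|\ge(j+14)a$. So the last display holds for all $l\le m$, and \eqref{pair} follows from \eqref{ch2}.

\emph{Step 3: parity.} Let $Z$ be the union of those components of $G_{j+1}$ that contain the partner of an element of $W_j$. By \eqref{inv} and \eqref{pair}, the partner of each element of $W_j$ lies in $W_j\sqcup Z$.

Let $\tau\in Z$. There is a chain from $V_{\sigma_j}$ to $V_\tau$ whose consecutive products are at least $(j+2)a$: it runs through $W_j$, passes to a partner, and then runs through the component of $\tau$. Putting $v_j$ or $v_{j+1}$ in front of it, we get from \eqref{ch2}
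\begin{equation}\label{new}
(V_\tau|v_j)\ge(j-1)a,\qquad(V_\tau|v_{j+1})\ge(j+\tfrac12)a.
\end{equation}
So \eqref{pair} applies to $\tau$ and its partner $\tau'$. If $\tau'\in G_{j+1}$, it is adjacent to $\tau$ and lies in $Z$. If $\tau'\in G_j$, a chain through the component of $\tau$ joins $V_{\tau'}$ to $V_\sigma$ for some $\sigma\in W_j$, with consecutive products at least $(j+3)a$. By \eqref{ch2}, $\tau'$ is equal or adjacent to $\sigma$, so $\tau'\in W_j$.

Thus $W_j\sqcup Z$ is a disjoint union of pairs of partners. Since $W_j$ has odd size, so has $Z$, and hence so has one of its components. Therefore $W_{j+1}$ exists, and \eqref{new} gives \eqref{inv} for $j+1$.

Finally, $v_{j+1}$ is scanned only if $(j+14)a\le R$. So there are at most $R/a$ scans, and at most $\nu R/a=O_k(\eta^{-(k+1)})$ queries.
\end{proof}

\section{The lower bounds and the rank dichotomy}

In this section, $C=B_R$. Both lower bounds use curves that avoid themselves and never head straight back toward $o$.

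\begin{definition}
Let $0<h\le\ell$. An \emph{$(h,\ell)$-spiral} is a $1$-Lipschitz curve $\gamma:[0,S]\to B_R$, with $S\ge2\ell$ and $\gamma(0)=o$, such that
\begin{enumerate}
\item[(S1)] $d(\gamma(s),\gamma(t))\ge h$ whenever $s-t\ge\ell$;
\item[(S2)] $d(\gamma(s),[o,\gamma(t)])\ge h$ whenever $\ell\le s-t\le6\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{tube}
To each $(h,\ell)$-spiral $\gamma$ one can assign a bifunction $f_\gamma$ satisfying {\rm(C1)--(C2)} so that the following holds. Suppose that an $(h,\ell)$-spiral $\tilde\gamma$ on $[0,\tilde S]$ extends $\gamma$, and that $x\in B_R$ is at distance at least $h$ from $\tilde\gamma([S-2\ell,\tilde S])$. Then $f_\gamma(x,\cdot)=f_{\tilde\gamma}(x,\cdot)$, and $x$ is not an $\varepsilon$-solution for $f_{\tilde\gamma}$ if $\varepsilon\le Lh^2/(20000\,\ell)$.
\end{lemma}

\begin{proof}
Let $H(x,t)$ be the point of $[x,o]$ at distance $\min\{t,|x|\}$ from $x$. It is $1$-Lipschitz in $t$. It is also $1$-Lipschitz in $x$, being the proximal map of the convex function $t|\cdot|$.

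Let $r(x)$ be the distance from $x$ to the image of $\gamma$, and put $\Omega=\{x\in B_R:r(x)<7h/16\}$. For $x\in\Omega$, the set $I(x)=\{s\in[0,S]:d(x,\gamma(s))<h/2\}$ has diameter at most $\ell$ by (S1). Define
\[
\psi(x)=\sup_{s\in I(x)}\Big\{s+2\ell-\frac{32\ell}h\,d(x,\gamma(s))\Big\}.
\]
If $\gamma(s_0)$ is a nearest point to $x$, then
\begin{equation}\label{psi}
2\ell\le\psi(x)-s_0+\frac{32\ell}h\,r(x)\le3\ell.
\end{equation}
A parameter with $d(x,\gamma(s))>r(x)+h/32$ gives a smaller value than $s_0$. So the supremum is attained at some $s$ with $d(x,\gamma(s))<15h/32$, and this $s$ lies in $I(x')$ whenever $d(x,x')<h/32$. Hence $\psi$ is locally $(32\ell/h)$-Lipschitz.

Put $z(x)=\gamma(\psi(x))$, where $\gamma$ is continued by constants beyond its endpoints. By \eqref{psi}, $d(x,z(x))\le13\ell$. Let $\chi(t)=\min\{1,\max\{0,t\}\}$. For $x\in\Omega$, let $Tx$ be the point at the fraction $\chi(8r(x)/h-2)$ of the way along the geodesic
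\[
\text{from}\quad p(x)=H\big(z(x),\,23\ell\,\chi(8r(x)/h-1)\big)\quad\text{to}\quad H(x,23\ell).
\]
For $r(x)>3h/8$, put $Tx=H(x,23\ell)$. The two definitions agree where both apply. The map $p$ is locally $(216\ell/h)$-Lipschitz, and the geodesic has length at most $36\ell$. So $T:B_R\to B_R$ is locally Lipschitz with constant $(216+288)\ell/h$. As $B_R$ is convex, $T$ is $\Lambda$-Lipschitz with $\Lambda=600\ell/h$. Let $f_\gamma$ be the bifunction of Lemma \ref{l2}(ii).

Now let $x$ be as in the statement. If $x\notin\Omega$, then $Tx=H(x,23\ell)$ for both curves. If $x\in\Omega$, then $r(x)$ and $I(x)\subset[0,S-2\ell]$ are the same for both curves, and $\psi(x)\le S$. So $Tx$ is again the same. By Lemma \ref{l2}(ii), it remains to prove $d(x,Tx)\ge h/32$. Write $r=r(x)$. Note that $d(x,Tx)\ge r$ whenever $Tx$ lies on the curve, in particular when $Tx=o$.

If $r<h/32$, then $Tx=z(x)$ and $\min\{\psi(x),S\}\ge s_0+\ell$ by \eqref{psi}. So (S1) gives $d(x,Tx)\ge h-r$.

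If $h/32\le r\le h/8$, then $Tx=z(x)$ lies on the curve.

If $h/8<r\le h/4$, then $Tx\in[o,z(x)]$ and $\ell\le s_0-\psi(x)\le6\ell$. Either $\psi(x)<0$ and $Tx=o$, or (S2) gives $d(x,Tx)\ge h-r$.

If $h/4<r\le3h/8$, then $d(x,z(x))\le11\ell$ and $p(x)=H(z(x),23\ell)$. So $Tx$ is within $11\ell$ of $H(x,23\ell)$. For $|x|\ge12\ell$ this gives $d(x,Tx)\ge\ell$. For $|x|<12\ell$ we have $|z(x)|\le23\ell$, and $Tx=o$.

If $r>3h/8$, then $d(x,Tx)=\min\{|x|,23\ell\}\ge3h/8$.
\end{proof}

The first application shows that the exponents in Theorems \ref{t1} and \ref{t2} are optimal.

\begin{theorem}\label{t3}
For each $k\ge0$ there is $c>0$ with the following property. Let $\N$ be a Hadamard manifold of dimension at least two and curvature at most $-\kappa<0$. If $\eta\le c$ and $\sqrt\kappa\,\eta R\ge(k+1)\log(2/\eta)$, then $Q(\R^k\times\N,R,\eta)\ge c\,\eta^{-(k+1)}$.
\end{theorem}

\begin{proof}
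Put
\[
h=10^6\eta R,\qquad\ell=20h,\qquad a=100h,\qquad m=\Big\lfloor\frac R{1000(k+1)a}\Big\rfloor.
\]
For small $\eta$ we have $m\ge4$, and $m$ is of order $1/\eta$. Count the output of an algorithm as its last query. We defeat every algorithm that makes $q\le(m-2)m^k/12$ queries.

\emph{Step 1: rays.} At each $w\in\N\setminus\{o\}$, fix at least $\frac23e^{\sqrt\kappa h}$ unit speed rays whose directions are within $\pi/3$ of the outward radial direction and make mutual angles at least $\pi e^{-\sqrt\kappa h}$. By convexity, $|\cdot|$ increases at rate at least $1/2$ along each of them. By \eqref{sinh}, two of these rays satisfy $d(\xi(2h),\xi'(2h))\ge2h$. Projecting onto the ball of radius $2h$ about $w$, we see that $\xi([2h,\infty))$ and $\xi'([2h,\infty))$ are at distance at least $2h$. By convexity, $d(\xi(6a),\xi'(6a))\ge6a$.

Call $\xi$ \emph{free} for a query $(u,v)$ if $v$ is at distance at least $h$ from $\xi([2h,\infty))$ and at least $3h$ from $\xi(6a)$. At most two rays at $w$ fail to be free for a given query. Our hypothesis gives $\frac23e^{\sqrt\kappa h}>2q$. So at every $w$ there is always a ray that is free for all queries made so far.

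\emph{Step 2: the curves.} Fix a Hamiltonian path, starting at $0$, in the grid $a\{0,\dots,m-1\}^k$, and call it the \emph{route}. For $k=0$ it is a single point. We consider curves $\gamma=(u,z)$ in which descents and laps alternate, with at most $m$ laps.

In a \emph{descent}, $u$ is constant and $z$ has unit speed. The initial descent goes radially from $o$ to a point $w_1$ with $|w_1|=R/4$, and then a distance $a$ along a ray at $w_1$. In the $j$-th \emph{lap}, $u$ traverses the route at speed $1/2$, forward for odd $j$ and backward for even $j$. Meanwhile $z$ moves at speed at most $1/2$ on the rays at $w_j$, stays within $a$ of $w_j$, and finishes at some point $\xi(a)$. The next descent follows $\xi$ to $w_{j+1}=\xi(6a)$, and then a ray at $w_{j+1}$ for a distance $a$.

On such a curve $\|u\|\le R/1000$ and $|z|\le R/2$. We claim that
\begin{equation}\label{alt}
s-t\ge\ell\quad\Longrightarrow\quad|z(s)|\ge|z(t)|+h\ \text{ or }\ \|u(s)-u(t)\|\ge2h.
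\end{equation}
If $[t,s]$ contains the whole descent between laps $j$ and $j+1$, then $|z(t)|\le|w_j|+a$ and $|z(s)|\ge|w_{j+1}|\ge|w_j|+3a$. Otherwise $[t,s]$ meets at most one lap, say for a time $\tau\ge0$. Nonadjacent edges of the route are at distance at least $a$. So if $\tau\ge8h$, then $\|u(s)-u(t)\|\ge\min\{\tau/2,a\}/\sqrt2\ge2h$. If $\tau<8h$, then $|z(s)|-|z(t)|\ge(\ell-\tau)/2-\tau/2\ge h$. This proves \eqref{alt}, and hence (S1).

Suppose that (S2) fails, so that some $y\in[o,\gamma(t)]$ has $d(y,\gamma(s))<h$, with $\ell\le s-t\le6\ell$. Then $|z(s)|<|z(t)|+h$ and $d(y,\gamma(t))\le121h$. Since $\|u(t)\|\le|\gamma(t)|/250$, the flat components of $y$ and $\gamma(t)$ differ by less than $h$. So $\|u(s)-u(t)\|<2h$, contrary to \eqref{alt}. Thus these curves, and their initial parts of parameter length at least $2\ell$, are $(h,\ell)$-spirals.

\emph{Step 3: the adversary.} In each lap, group the edges of the route into $\lfloor(m^k-1)/2\rfloor$ disjoint pairs of consecutive edges. Start with the initial descent. We extend the curve after every query, and call a query \emph{current} if its extension ended in the present lap $j$. We maintain two properties:
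\begin{itemize}
\item the curve ends with $z=\xi(a)$, where $\xi$ is a ray at $w_j$ that is free for all queries so far;
\item the $\N$-component of each noncurrent query is at distance at least $3h$ from $w_j$.
\end{itemize}
When a new query $x$ arrives, look for the first pair of edges, not yet traversed in this lap, that is at distance at least $h$ from the flat components of the earlier current queries.

If there is one, keep $z=\xi(a)$ until $u$ reaches it. Move $z$ back to $w_j$ during the first edge. During the second, move $z$ out to $\xi'(a)$, where $\xi'$ is a ray at $w_j$ that is free for all queries including $x$.

If there is none, keep $z=\xi(a)$ to the end of the lap. Then perform the next descent, using a ray $\xi'$ at $w_{j+1}$ that is free for all queries including $x$. This starts lap $j+1$, whose only current query is $x$.

In either case both properties persist, and we answer with $f_\gamma(x,\cdot)$, where $\gamma$ is the extended curve.

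The new piece is at distance at least $h$ from all earlier queries. Indeed, where $z$ is at least $2h$ along $\xi$ or $\xi'$, this follows from freeness. Within $2h$ of $w_{j+1}$, it follows from the freeness of $\xi$. Within $2h$ of $w_j$, it follows from the second property and the choice of the pair. Moreover, on the last $2\ell$ units of parameter we have $z\in\xi'([2h,a])$, so this part is also at distance at least $h$ from $x$. By Lemma \ref{tube}, all answers agree with the bifunction of the final curve, and no query is an $\eta LR$-solution for it.

It remains to check that $m$ laps suffice. Each current query uses at most one pair and excludes at most two. Every lap after the first has at least one current query. So each completed lap after the first has at least
\[
\max\big\{1,\tfrac13\lfloor(m^k-1)/2\rfloor\big\}\ge m^k/12
\]
queries. Since $q\le(m-2)m^k/12$, at most $m$ laps are started.
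\end{proof}

In higher rank, a spiral can stay at distance comparable to $R$ from $o$ for an exponentially long time, by passing from one flat to another.

\begin{theorem}\label{t4}
Let $\M=\R^k\times\N$, where $\N$ is a symmetric space of noncompact type and rank at least two. There are $c,\eta_0>0$, depending only on $\N$, such that the following holds for all large $R$. Any randomized algorithm that, for every $f$ satisfying {\rm(C1)--(C2)} on $B_R$, outputs an $\eta_0LR$-solution with probability at least $1/2$ makes at least $e^{cR}$ queries in the worst case.
\end{theorem}

\begin{proof}
Take linearly independent restricted roots $\alpha,\beta$, and let $-\kappa<0$ bound the curvatures of $\mathbb H_\alpha$ and $\mathbb H_\beta$ from above. Choose unit vectors $v\in\ker\alpha\setminus\ker\beta$ and $w\in\ker\beta\setminus\ker\alpha$ in $F$ with $\langle v,w\rangle\ge0$. Put
\[
\theta=\min\{d(w,\ker\alpha),d(v,\ker\beta)\}\in(0,1],\qquad h=\frac{\theta^2R}{100},\qquad t_0=\frac{8h}\theta,\qquad\ell=5t_0,
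\]
and $\eta_0=10^{-8}\theta^3$, so that $\eta_0R\le h^2/(20000\,\ell)$. Below, $K$ denotes constants depending only on $\theta$.

\emph{Step 1: a random polygon.} Let $g_1,g_2,\dots$ be independent rotations through uniform angles, with axis $\ker\alpha$ for odd indices and $\ker\beta$ for even indices. Side $0$ of the polygon is $[o,Rv]$. For $j\ge1$, side $j$ is $g_1\cdots g_j[Rv,Rw]$, traversed from the image of $Rv$ for odd $j$ and from the image of $Rw$ for even $j$. Consecutive sides join, because $g_j$ fixes $Rv$ for odd $j$ and $Rw$ for even $j$. Let $\gamma$ be the unit speed parametrization.

Each side has length between $\theta R\ge t_0+2\ell$ and $2R$. For $j\ge1$, let $J_j$ be the part of $\gamma$ that begins $t_0$ after the start of side $j$ and finishes $t_0$ after its end. Let $J_0$ be the part before $J_1$.

\emph{Step 2: the polygon misses any given point.} Let $y\in F$ be at distance $t$ from the axis of $g_j$, and let $\rho\le t$. By \eqref{sinh}, two rotations that move $y$ into the same ball of radius $\rho$ have angles differing by at most $\pi\sinh(\sqrt\kappa\rho)/\sinh(\sqrt\kappa t)$. Hence, for every $x\in\M$,
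\begin{equation}\label{hit}
\Pr\big(d(g_jy,x)\le\rho\big)\le e^{-\sqrt\kappa(t-\rho)}.
\end{equation}
A point of side $j$ at least $t_0$ from its start is $g_1\cdots g_jy$, with $y$ at distance at least $\theta t_0/2=4h$ from the axis of $g_j$. Apply \eqref{hit} with $\rho=3h$ to an $h$-net of these points. Apply it also to the endpoint of side $j$, with $t\ge\theta R$ and $\rho=t_0+2h\le\theta R/10$. We obtain, for $j\ge1$,
\begin{equation}\label{miss}
\Pr\big(d(x,J_j)<2h\ \big|\ g_1,\dots,g_{j-1}\big)\le Ke^{-\sqrt\kappa h},
\end{equation}
whenever $x$ is determined by $g_1,\dots,g_{j-1}$.

\emph{Step 3: the polygon is a spiral.} Let $\gamma_i$ be the curve formed by sides $0,\dots,i$. Let $D_i$ be the union of the segments from $o$ to the points of side $i$. This is a flat triangle, or a segment for $i=0$, so it has an $h$-net of at most $K$ points. By \eqref{miss}, outside an event of probability at most $K(q+1)^2e^{-\sqrt\kappa h}$,
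\begin{equation}\label{sep}
d(D_i,J_j)\ge h\quad(0\le i<j\le q+1).
\end{equation}
Assume \eqref{sep}, and let $s-t\ge\ell$ be parameters of $\gamma_{q+1}$. Suppose that $s$ belongs to $J_j$ and $t$ to side $i$. Then $i\le j$, since $\ell>t_0$. If $i<j$, then $d(\gamma(s),[o,\gamma(t)])\ge h$ by \eqref{sep}. If $i=j$, choose $s'\in[s-t_0,s]$ on side $j$. For $j\ge1$, the triangle $D_j$ is isosceles with apex angle at most $\pi/2$. So each segment from $o$ meets its base at an angle between $\pi/4$ and $3\pi/4$, and
\[
d(\gamma(s'),[o,\gamma(t)])\ge(s'-t)/2\ge2t_0.
\]
This also holds for $j=0$. Therefore $d(\gamma(s),[o,\gamma(t)])\ge t_0\ge h$. This proves (S1) and (S2) for $\gamma_{q+1}$ and for its initial parts $\gamma_i$.

\emph{Step 4: the simulation.} Consider an algorithm with $q$ queries $x_1,\dots,x_q$ and output $x_{q+1}$, and fix its random choices. Answer $x_i$ by $f_{\gamma_i}(x_i,\cdot)$, abandoning the run if $\gamma_i$ is not a spiral. Then $x_i$ is determined by $g_1,\dots,g_{i-1}$. By \eqref{miss}, with probability at least $1-K(q+1)^2e^{-\sqrt\kappa h}$, both \eqref{sep} holds and
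\[
d(x_i,J_j)\ge h\quad(1\le i\le j\le q+1).
\]
The pieces $J_i,\dots,J_{q+1}$ cover the last $2\ell$ units of $\gamma_i$ and the rest of $\gamma_{q+1}$. So, by Lemma \ref{tube}, on this event the simulation is the true run on $f_{\gamma_{q+1}}$, and its output is not an $\eta_0LR$-solution.

Now average over the random choices of the algorithm. If it succeeds with probability at least $1/2$ on every instance, then $K(q+1)^2e^{-\sqrt\kappa h}\ge1/2$. Since $h=\theta^2R/100$, the theorem follows.
\end{proof}

We can now state the dichotomy.

\begin{theorem}\label{t5}
Let $\M=\R^k\times\N$, where $k\ge0$ and $\N$ is a symmetric space of noncompact type and positive dimension. There are $\eta_0,K>0$, depending only on $\M$, such that the following holds for $0<\eta\le\eta_0$ and $R\ge K\eta^{-1}\log(2/\eta)$.
\begin{enumerate}
\item[\rm(i)] If $\N$ has rank one, then $c_1\eta^{-(k+1)}\le Q(\M,R,\eta)\le c_2\eta^{-(k+1)}$, where $c_1,c_2>0$ depend only on $k$.
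\item[\rm(ii)] If $\N$ has rank at least two, then $e^{c_1R}\le Q(\M,R,\eta)\le e^{c_2R}$, where $c_1,c_2>0$ depend only on $\M$. The lower bound also holds for randomized algorithms with success probability $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{t3} and \ref{t4}. The upper bound in (i) is Theorem \ref{t2} for $k\ge1$, and Theorem \ref{t1} with $\lambda_0=1/(2L)$ and $\mu=1/2$ for $k=0$. In (ii), the map $T$ of Lemma \ref{l2}(i) has a fixed point by Brouwer's theorem. So every $(\eta R/6)$-net of $B_R$ contains a point $x$ with $d(x,Tx)\le\eta R/2$, and then $Tx$ is an $\eta LR$-solution. We may assume $\eta R\ge1$, and volume comparison then gives such a net with at most $e^{c_2R}$ points.
\end{proof}

\section{Examples}

In this section, we apply the results to matrix manifolds and show that two restrictions in Theorem \ref{t1} are needed.

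\begin{example}[Games on positive definite matrices]\label{e1}
Two players have the same strategy set $B_R$, and a player who chooses $y$ against $x$ pays $\phi(x,y)$. The symmetric Nash equilibria are the solutions of \eqref{EP} for $f(x,y)=\phi(x,y)-\phi(x,x)$. By Lemma \ref{l2}(ii), all our hard instances are games of this kind, with costs that are strongly convex in the player's own strategy.

Let $\M$ be the manifold of positive definite $n\times n$ matrices with the affine-invariant metric. For $n=1$, this is the manifold $\R^{++}$ used in the experiment of \cite{FTL}. In general $\M=\R\times SL(n,\R)/SO(n)$, and the second factor has rank $n-1$. In the range of Theorem \ref{t5}, we get $Q=\Theta(\eta^{-2})$ for $n=2$ and $Q=e^{\Theta(R)}$ for $n\ge3$.

For comparison, let $f$ also be pseudomonotone, let $p$ be a solution, and take $\lambda_0=1/(2L)$ and $\mu=1/2$. The main inequality of \cite{FTL} then reads
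\[
d^2(x_{j+1},p)\le d^2(x_j,p)-\tfrac12\big(d^2(x_j,y_j)+d^2(x_{j+1},y_j)\big).
\]
With Lemma \ref{l1}(ii), it gives an $\eta LR$-solution after $O(\eta^{-2})$ queries on every Hadamard manifold. So this bound remains attainable without pseudomonotonicity for $n=2$, while for $n\ge3$ dropping that hypothesis costs a factor exponential in $R$.
\end{example}

\begin{example}[A flat plane]\label{e2}
Suppose that $\M$ contains a flat plane, identified with $\mathbb C$. Let $C$ be the disc of radius $\rho$ about $0$, let the starting point lie on its boundary, and put
\[
f(x,y)=-L\langle e^{i\pi/4}x,y-x\rangle.
\]
Then (C1)--(C2) hold. If $x_n$ is on the boundary, then $y_n=e^{i\varphi}x_n$ with $0<\varphi<\pi/4$. The point $x_n+\lambda_nLe^{i\pi/4}y_n$ lies outside the disc, so its projection $x_{n+1}$ is on the boundary too. Moving $y$ along the boundary shows that no boundary point is an $\varepsilon$-solution for $\varepsilon<L\rho/\sqrt2$. Here $\rho$ is arbitrary.

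A Hadamard manifold with cocompact isometry group is Gromov hyperbolic if and only if it contains no flat plane \cite[Theorem III.H.1.5]{BH}. On such a manifold, therefore, Algorithm \ref{a1} guarantees an accuracy independent of $R$ for all problems satisfying (C1)--(C2) exactly when there is no flat plane.
\end{example}

\begin{example}[Accuracy below the curvature scale]\label{e3}
Run the proof of Theorem \ref{t4} in the unit ball of $\R^n$, $n\ge3$. Take $v,w$ orthonormal, $\theta=R=1$, and $g_j$ uniform in the stabilizer in $O(n)$ of $v$ for odd $j$ and of $w$ for even $j$. A ball of radius $\rho<t$ contains at most the fraction $(\rho/t)^{n-2}$ of an $(n-2)$-sphere of radius $t$. In both uses of \eqref{hit} we have $\rho/t\le3/4$, so $(3/4)^{n-2}$ replaces $e^{-\sqrt\kappa h}$. This gives a lower bound $2^{\Omega(n)}$ at an absolute constant accuracy, of the kind known from \cite{Rub,BR}.

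In the hyperbolic space $\mathbb H^n$ of curvature $-1$, the map $\exp_o$ is noncontracting and is $2$-Lipschitz on the unit ball. Conjugating the maps $T$ by it and using Lemma \ref{l2}(ii) transfers the bound. So there is an absolute $c>0$ such that finding a $cL$-solution on the unit ball of $\mathbb H^n$ takes $2^{\Omega(n)}$ queries. The threshold $\varepsilon\approx L\delta$ of Theorem \ref{t1} thus has the right order.
\end{example}

\section{Concluding remarks}

In this paper, we showed that negative curvature can take the place of pseudomonotonicity in the explicit extragradient algorithm, at accuracies above the curvature scale. On large balls of a nonflat symmetric Hadamard manifold, the number of queries needed at a fixed small relative accuracy stays bounded exactly when the nonflat factor has rank one, and in that case we found the optimal deterministic exponent.

The upper bounds count proximal subproblems and not the work inside them. They use (C2), which is stronger than the Lipschitz-type condition of \cite{FTL}; the lower bounds apply to both classes. We have not determined the randomized complexity in rank one, or whether the factor $\log(2/\eta)$ in Theorem \ref{t2} is needed. It would also be of interest to find the complexity on irreducible nonsymmetric manifolds that contain flat planes.

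\end{document}
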